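\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The thermodynamic limit of bipartite spin-glasses\\ with arbitrary bounded priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical proof that a mean-field spin glass has a thermodynamic limit needs a convex interaction, so it does not apply to bipartite models. These have recently been solved for Ising and spherical spins.

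In this work we consider spin glasses with finitely many layers, Gaussian two-body couplings and an arbitrary compactly supported prior on each layer. We prove that the quenched free energy converges at every temperature, with no convexity or symmetry assumption. First, by Guerra's interpolation, we express the free energy gained by adding spins as the Parisi functional of the overlaps of a slightly perturbed system. Then, by counting approximate solutions of the TAP equations, we show that the same quantity bounds the free energy per spin from above. The Jacobian in this count is the determinant of an analog (Gaussian) spin glass, which we bound by its replica symmetric value. For rational layer proportions we obtain $f_{N'}\ge f_N-CN^{-c}$ for all $N'\ge N$, which replaces the Guerra--Toninelli inequality. We do not obtain a variational formula for the limit.
\end{abstract}

\noindent\textbf{Keywords:} Spin Glasses, Boltzmann Machines, Thermodynamic Limit, Random Matrix Theory

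\section{Introduction}

The rigorous theory of Parisi's solution began with the proof by Guerra and Toninelli that the free energy of the Sherrington--Kirkpatrick model has a limit \cite{GT}. Its value was identified afterwards \cite{Guerra,Tal}. Both steps use interpolations whose remainder has a sign because the covariance of the Hamiltonian is convex in the overlap. They extend to several layers as long as this convexity holds \cite{BCMT,Pan}. It fails for bipartite spin glasses \cite{BGG}, and hence for restricted and deep Boltzmann machines, whose units come with many different priors \cite{BGST}.

For non-convex models, Mourrat proved a one-sided bound through a Hamilton--Jacobi equation \cite{Mou}. Chen and Mourrat showed that the limit of an enriched free energy, \emph{if it exists}, is a critical value of a Parisi functional \cite{CM}. Existence was established for special spherical models \cite{AC,BL,Subag} and for balanced models \cite{BS}. In 2026 the multi-species models with Ising or spherical spins were solved (see \cite{CIM} and the account in \cite{Hop}), as were Hopfield and perceptron models with such spins \cite{Hop,CCM,CMp}. To our knowledge, existence of the limit has remained open for general priors, for instance for two layers of different sizes with spins in $\{-1,0,1\}$.

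In this paper we prove that the limit exists for all compactly supported priors, all layer proportions and all variances of the Gaussian two-body couplings (Theorem \ref{main}). Our starting point is the work of Agliari, Alemanno, Barra and Fachechi \cite{AABF}. They observed that the free energy of the analog bipartite spin glass is a random log-determinant, and derived the Marchenko--Pastur law from its replica symmetric value. We use their model to describe the fluctuations around the states of a spin glass with \emph{any} prior.

More explicitly, let $\cP_N$ be the Parisi functional evaluated at the overlaps of the (slightly perturbed) system of size $N$. Up to errors that are negative powers of $N$, we prove
\[
\frac{d}{dN}(Nf_N)=\cP_N\qquad\text{and}\qquad f_N\le\cP_N .
\]
Thus $f_N$ is almost increasing. The first relation is a cavity computation. The second is Guerra's bound at one particular order parameter, and it needs a new proof. The conditional magnetizations of the system solve TAP equations. Since these solutions exist, a first moment count of them cannot be too small, and this gives the inequality. The count involves a Jacobian, which is the determinant of an analog spin glass. For that model Guerra's remainder has a sign even without convexity.

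Several ingredients come from earlier work. The cavity scheme is that of Aizenman, Sims and Starr \cite{ASS}. Concentration of the overlaps along a cascade was proved by Mourrat \cite{Mou}; our short proof of a quantitative version uses Eldan's covariance estimate \cite{Eldan}. TAP equations for hierarchies of states appear in \cite{MV,AJ,CPS}. First moment counts of TAP solutions, and their relation to the replica free energy, appear in \cite{BM,CGPM,FMM}. Entropy inequalities deduced from the existence of a structure are familiar for random regular graphs \cite{BSz}. Our proofs use only standard Gaussian tools \cite{AT,Ver}.

\section{The bi-partite spin-glass with arbitrary priors}

The model of main interest has two layers, of sizes $N_1+N_2=N$, and cost function
\begin{equation}\label{cost}
E(\sigma,\tau|\xi)=-\frac1{\sqrt N}\sum_{i=1}^{N_1}\sum_{\mu=1}^{N_2}\xi_i^\mu\sigma_i\tau_\mu ,
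\end{equation}
with i.i.d.\ standard Gaussian weights $\xi^\mu_i$. We treat any finite set $\mathcal A$ of layers at once. Site $i\in\{1,\dots,N\}$ belongs to the layer $a(i)$. Layer $a$ has $N_a$ sites and carries a probability measure $\pi_a$ on $\mathbb R$, its prior. Fix a symmetric matrix $S=(S_{ab})$ with non-negative entries. Let $J$ be a symmetric $N\times N$ matrix whose entries $J_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})S_{a(i)a(j)}/N$. The partition function and the quenched free energy are
\begin{equation}
Z_N=\int \exp\Big(\frac12\sigma\cdot J\sigma\Big)\prod_{i}\pi_{a(i)}(d\sigma_i),\qquad f_N=\frac1N\E\log Z_N .
\end{equation}
The model \eqref{cost} at inverse temperature $\beta$ has $S_{11}=S_{22}=0$ and $S_{12}=\beta^2$. A uniform external field on a layer can be absorbed in its prior.

\begin{theorem}\label{main}
Suppose that $N_a/N\to\lambda_a$ for every layer $a$.
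\begin{itemize}
\item[(i)] If the priors have compact support, then $f_N$ converges.
\item[(ii)] If moreover the $\lambda_a$ are positive rationals, there are $C,c>0$ such that
\begin{equation}\label{mono}
f_{N'}\ge f_N-CN^{-c}
\end{equation}
for any two systems of sizes $N'\ge N$ whose layer proportions are exactly $(\lambda_a)$.
\item[(iii)] If $\int e^{ts^2}\pi_a(ds)<\infty$ for all $a$ and all $t>0$, then $N^{-1}\log Z_N$ converges almost surely to a constant.
\end{itemize}
\end{theorem}

The substance is (ii). Until the end of its proof we take $N_a=\lambda_aN$, with $N$ a multiple of the least common denominator $d$ of the $\lambda_a$. By rescaling $S$ we assume that the priors live on $[-1,1]$.

The overlap of $y,y'\in\mathbb R^N$ is the vector $R(y,y')\in\mathbb R^{\mathcal A}$ with entries
\[
R^a(y,y')=\frac1N\sum_{i:\,a(i)=a}y_iy_i' .
\]
An element of $\mathbb R^{\mathcal A}$ acts on $\mathbb R^N$ as the diagonal matrix that is constant on each layer. Products of such elements are entrywise, and a dot denotes a scalar product. For deterministic vectors,
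\begin{equation}\label{cov}
\Cov(y\cdot Jz,\;y'\cdot Jz')=N\big[R(y,y')\cdot SR(z,z')+R(y,z')\cdot SR(z,y')\big].
\end{equation}
For any sequence we write $\Delta c_j=c_j-c_{j-1}$. The constants $C,c>0$ depend only on $S$, the $\lambda_a$ and the priors, and may change from line to line.

\section{Cavity analysis of the quenched free energy}

\subsection{The hierarchical average}

Fix integers $2\le k\le K$ and assume $N\ge K^8$. In the end $K$ will be a large fixed power of $k$. Put $x_*=(kK)^{-1/2}$ and take parameters $x=(x_l^a)_{0\le l\le K,\,a\in\mathcal A}$ in $[x_*,2x_*]$. We write $\E_x$ for the average over independent uniform choices of them. With independent standard Gaussian vectors $z_1,\dots,z_K\in\mathbb R^N$, set
\[
h_l=\sum_{j=1}^lx_jz_j,\qquad \varrho_l=\sum_{j=1}^lx_j^2,\qquad
H=\frac12\sigma\cdot J\sigma+h_K\cdot\sigma+N\,x_0\cdot R(\sigma,\sigma).
\]
We arrange the variables in $K$ levels: $\omega_1=(J,z_1)$, then $\omega_l=z_l$ for $1<l<K$, and $\omega_K=(z_K,\sigma)$. Let $\PP$ be their product law, with $\sigma$ drawn from the priors, and let $\F_l$ be generated by $\omega_1,\dots,\omega_l$. With $m_l=l/K$, define
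\begin{equation}\label{rec}
X_K=H,\qquad X_{l-1}=\frac1{m_l}\log\E_{\omega_l}e^{m_lX_l},\qquad F_N=X_0,\qquad
\frac{d\QQ}{d\PP}=\exp\sum_{l=1}^Km_l\Delta X_l .
\end{equation}
We write $\av\cdot$ for expectation under $\QQ$, and $\av\cdot_l$, $\Var_l$, $\Cov_l$ for the conditional quantities given $\F_l$. The \emph{replica branching at level $l$}, denoted $\sigma^{[l]}$, is obtained by keeping $\omega_1,\dots,\omega_l$ and resampling the later levels from $\QQ$. In particular $\sigma^{[K]}=\sigma$. We often use summation by parts,
\begin{equation}\label{abel}
\sum_{j>l}m_j\Delta c_j=c_K-\frac1K\sum_{l<j<K}c_j-m_{l+1}c_l .
\end{equation}
The coefficients on the right have total absolute value $2$. The following rules hold for every Hamiltonian to which we apply \eqref{rec}.

\begin{lemma}\label{rules}
\begin{itemize}
\item[(a)] If $H$ is replaced by $H+uY$, then
\[
\partial_uX_l=\av Y_l,\qquad
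\partial_u^2X_l=\sum_{j>l}m_j\big\langle\av Y_j^2-\av Y_{j-1}^2\big\rangle_l\in\big[K^{-1}\Var_lY,\ \Var_lY\big].
\]
If $|Y|\le1$, then $|\partial_u^3X_l|\le C$.
\item[(b)] Suppose that $H$ contains a term $\sqrt t\,Y(\sigma)$ that is linear in a centered Gaussian vector $\gamma$ appearing nowhere else. Let $\mathsf c$ be the covariance of $Y$ and $c_j=\av{\mathsf c(\sigma,\sigma^{[j]})}_l$. If $\gamma$ belongs to level $l+1$, then
\[
\partial_tX_l=\frac12\Big(c_K-\frac1K\sum_{l<j<K}c_j\Big).
\]
If $\gamma$ belongs to a level $\le l$ and $\E_\gamma$ is its Gaussian average, then $\partial_t\E_\gamma X_l=\frac12\E_\gamma\sum_{j>l}m_j\Delta c_j$.
\item[(c)] Let $\QQ'$ be built from $H+Y$, where $\av{e^{t|Y|}}\le C_t$ for all $t>0$. Then $d\QQ'/d\QQ$ and its reciprocal have moments of every order bounded in terms of $(C_t)$. The same holds for the laws of two replicas, and for conditional densities given $\F_l$.
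\end{itemize}
\end{lemma}

\begin{proof}
(a) Differentiating \eqref{rec} gives $\partial X_{l-1}=\av{\partial X_l}_{l-1}$ and $\partial^2X_{l-1}=\av{\partial^2X_l}_{l-1}+m_l\Var_{l-1}(\partial X_l)$. Iterate these identities. For the third derivative, rewrite the second by \eqref{abel} and differentiate. We have $|\partial\av Y_j|\le1$, and the logarithm of the conditional density has derivative at most $2$ in absolute value.

(b) Write $Y=\sum_\iota\gamma_\iota Y_\iota(\sigma)$, and let $\partial_\iota$ be the derivative of (a) in the direction $Y_\iota$. Gaussian integration by parts gives $\frac12\sum_\iota\av{\partial_\iota^2X_{l+1}+m_{l+1}(\partial_\iota X_{l+1})^2}_l$ in the first case and $\frac12\E_\gamma\sum_\iota\partial_\iota^2X_l$ in the second. Now use (a) and \eqref{abel}.

(c) The differences $W_l=X_l'-X_l$ obey \eqref{rec} with $\QQ$ in place of $\PP$ and $W_K=Y$. By Jensen's inequality $|W_l|\le\log\av{e^{|Y|}}_l$, so $\av{e^{t|W_l|}}\le C_t$ for $t\ge1$. By \eqref{abel}, each log-density in question is a linear combination of such variables with total weight at most $4$. H\"older's inequality concludes the proof.
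\end{proof}

By (b), removing the fields changes $F_N$ by at most $CN/k$. The same is true of the term containing $x_0$. What remains is $K\log\E Z_N^{1/K}$, which is within $CN/K$ of $Nf_N$ by Gaussian concentration. Hence, for every $x$,
\begin{equation}\label{close}
|F_N/N-f_N|\le C/k .
\end{equation}

\subsection{Self-averaging of the overlaps}

For $1\le l\le K$ introduce the magnetizations, the order parameters and their fluctuations,
\[
v_l=\av\sigma_l,\qquad r_l=R(v_l,v_l),\qquad p_l=\av{r_l},\qquad
\varepsilon_l=\big\langle|R(\sigma,\sigma^{[l]})-p_l|\big\rangle .
\]
Set $p_0=0$. Since $(v_l)$ is a martingale, every coordinate of $p_l$ is non-decreasing in $l$. Put $\bar\varepsilon=\varepsilon_K+K^{-1}\sum_l\varepsilon_l$.

\begin{lemma}\label{conc}
$\E_x\bar\varepsilon\le CK^{-1/2}$.
\end{lemma}

\begin{proof}
Let $Y_l^a=\partial H/\partial x_l^a$. By Lemma \ref{rules}, $F_N$ is convex in $x_l^a$, with first derivative bounded by $CN$ and second derivative at least $\Var_\QQ(Y_l^a)/K$. Integrating over $x_l^a$ gives
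\[
\E_x\Var_\QQ Y_l^a\le CKN/x_*\le CK^2N .
\]
The case $l=0$ shows that $\E_x\varepsilon_K\le C/K$.

Let $1\le l\le K-2$. Lemma \ref{rules}(b), applied at two consecutive levels, gives
\[
\av{r_{l+1}^a}_l=\frac KN\big\langle Y_{l+2}^a/x_{l+2}^a-Y_{l+1}^a/x_{l+1}^a\big\rangle_l .
\]
On average over $x$, this variable has standard deviation at most $CK^3/\sqrt N\le C/K$. Moreover $\av{r^a_{l+1}}_l-r^a_l$ is non-negative and has mean $\Delta p^a_{l+1}$. Therefore
\begin{equation}\label{c1}
\E_x\av{|r_l-p_l|}\le C\,\E_x|\Delta p_{l+1}|+C/K .
\end{equation}

Next, realize $z_{l+1}$ as the endpoint of a Brownian motion $(B_t)_{t\le1}$. Regard $X_{l+1}$ as a function of the field, and set
\[
X(t,y)=m_{l+1}^{-1}\log\E\exp m_{l+1}X_{l+1}\big(y+x_{l+1}(B_1-B_t)\big),\qquad y_t=h_l+x_{l+1}B_t .
\]
Let $v(t)$ and $\Gamma(t)$ be the mean and covariance of $\sigma$ under $\QQ$, given $\F_l$ and $B$ up to time $t$. Lemma \ref{rules}(a), with level $l+1$ split in two, gives $v(t)=\nabla X(t,y_t)$ and $0\preceq\Gamma(t)\preceq K\nabla^2X(t,y_t)$. The martingale $v(t)$ satisfies $|v(t)|^2\le N$, so its quadratic variation gives
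\[
x_*^2\int_0^1\av{\|\nabla^2X(t,y_t)\|_{HS}^2}\,dt\le N .
\]
Thus $\av{\|\Gamma(t)\|_{HS}}\le K^2\sqrt N$ for some $t$. Now $\Gamma_l:=\Cov_l\sigma=\av{\Gamma(t)}_l+\Cov_lv(t)$, and the last matrix has mean trace at most $CN|\Delta p_{l+1}|$. Hence
\begin{equation}\label{c2}
\av{\|\Gamma_l\|_{HS}}/N\le C|\Delta p_{l+1}|+C/K .
\end{equation}
Finally, if $\Gamma_l^a$ is the block of $\Gamma_l$ in layer $a$, then
\begin{equation}\label{c3}
\big\langle(R^a(\sigma,\sigma^{[l]})-p_l^a)^2\big\rangle_l=\frac{\|\Gamma_l^a\|_{HS}^2+2v_l\cdot\Gamma_l^av_l}{N^2}+(r_l^a-p_l^a)^2 .
\end{equation}
Equations \eqref{c1}--\eqref{c3} give $\E_x\varepsilon_l\le C(\E_x|\Delta p_{l+1}|+1/K)^{1/2}$. Sum over $l$, using $\sum_l|\Delta p_l|\le C$ and $\varepsilon_{K-1}\le C$.
\end{proof}

Call $x$ \emph{good} if $\bar\varepsilon\le K^{-1/4}$. This has probability at least $1-CK^{-1/4}$. For good $x$, call a level $l$ \emph{good} if $\varepsilon_l\le K^{-1/8}$. Level $K$ is good, and at most $K^{7/8}$ levels are not.

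We write $A\approx B$, and call the difference \emph{negligible}, if its $L^2(\QQ)$ norm is at most $Ck^CK^{-c}$. The variables to which we apply this notation have every $L^t$ norm bounded by a constant times a power of $k$. By H\"older's inequality, such relations can therefore be multiplied, and it suffices to verify them in $L^1$.

To obtain these moment bounds, note that $|H|\le N\Xi$ with $\Xi=\|J\|+|h_K|/\sqrt N+2$, and that $X_l\ge\E_\PP[H|\F_l]$. Then \eqref{abel} and Jensen's inequality give $\E_\PP(d\QQ/d\PP)^2\le\E_\PP e^{4N\Xi}\le e^{CN}$. Consequently
\begin{equation}\label{rare}
\QQ(A)\le e^{CN}\,\PP(A)^{1/2}\qquad\text{for every event }A .
\end{equation}
In particular $\|J\|$ and $|h_l|/\sqrt N$ have bounded moments under $\QQ$.

For a good level $l$, identity \eqref{c3} yields
\begin{equation}\label{orth}
r_l\approx p_l,\qquad R(y,v_j-v_l)\approx0\quad(j\ge l),
\end{equation}
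whenever $y$ is $\F_l$-measurable and $|y|/\sqrt N$ satisfies the moment bounds above.

\subsection{The interpolation scheme}

Put $q_l=Sp_l+\varrho_l$. With $g$ a standard Gaussian variable, define
\begin{equation}\label{parisi}
\Phi_K^a(w)=\log\int e^{sw+x_0^as^2}\pi_a(ds),\qquad
\Phi_{l-1}^a(w)=\frac1{m_l}\log\E\exp m_l\Phi_l^a\big(w+\sqrt{\Delta q_l^a}\,g\big).
\end{equation}
The Parisi functional, evaluated at the overlaps of the system, is
\begin{equation}\label{P}
\cP_N=\sum_a\lambda_a\Phi_0^a(0)-\frac14\sum_{l=1}^Km_l\,\Delta(p\cdot Sp)_l .
\end{equation}

\begin{proposition}\label{ass}
For every $x$ we have $|\cP_N|+|F_{N+d}-F_N|\le C$. If $x$ is good for the size $N$, then
\[
|F_{N+d}-F_N-d\,\cP_N|\le CK^{-c}.
\]
\end{proposition}

\begin{proof}
Add $d$ new spins $s_i$, of which $\lambda_ad$ belong to layer $a$. Write the Hamiltonian of size $N+d$ as $H^-+V$, where $V$ collects the couplings that involve a new spin. Let $J'$ be an independent coupling matrix on the old spins, at level $1$, with $1/N-1/(N+d)$ in place of $1/N$ in its variances. Let $\zeta_i=\sum_l\zeta_{i,l}$, where $\zeta_{i,l}$ is an independent Gaussian of variance $(S\Delta p_l)^{a(i)}$ at level $l$. Consider
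\[
H_t=H^-+\sqrt t\,V+\sqrt{1-t}\,\Big(\frac12\sigma\cdot J'\sigma+\sum_is_i\zeta_i\Big).
\]
At $t=1$ the value of $X_0$ is $F_{N+d}$. At $t=0$ the new spins decouple, and the value is $F_N+d\sum_a\lambda_a\Phi_0^a(0)$. By Lemma \ref{rules}(b) and \eqref{cov}, the derivative in $t$ is $\frac12(c_K-K^{-1}\sum_{0<j<K}c_j)$, where
\[
c_j=\Big\langle\sum_is_is_i^{[j]}\big(S(R-p_j)\big)^{a(i)}-\frac d2R\cdot SR\Big\rangle+O(1/N),\qquad R=R(\sigma,\sigma^{[j]}).
\]
This is bounded, which gives the first claim.

Under the measure built from $H^-$, the variable $H_t-H^-$ is conditionally Gaussian with bounded variance. Apply Lemma \ref{rules}(c) from $H_0$ to $H^-$, and then from $H^-$ to $H_t$. It gives $\av{|R-p_j|}\le C\varepsilon_j^{1/4}$ for all $t$. For good $x$, the derivative is therefore $-\frac d4\sum_jm_j\Delta(p\cdot Sp)_j+O(K^{-c})$.
\end{proof}

\subsection{Self-consistency equations}

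In this subsection $x$ is good. Define the susceptibilities and the cavity fields by
\[
\kappa_l=\sum_{j>l}m_j\Delta p_j,\qquad \chi_l=S\kappa_l,\qquad w_l=h_l+(J-\chi_l)v_l .
\]
Let $\phi_l^a=(\Phi_l^a)'$, and let $\phi_l$ act on $\mathbb R^N$ coordinate by coordinate. Lemma \ref{rules}(a), applied to a single spin, gives $|\phi_l|\le1$, $0\le\phi_l'\le1$ and $|\phi_l''|\le C$. The magnetizations solve TAP equations.

\begin{proposition}\label{tap}
If $l<K$ is a good level, then
\[
|v_l-\phi_l(w_l)|/\sqrt N\approx0,\qquad R(\phi_l'(w_l),\mathbf 1)\approx\kappa_l .
\]
\end{proposition}

\begin{proof}
Fix a site $i$ in layer $a$. Write $s=\sigma_i$, let $\hat\sigma$ be $\sigma$ with its $i$-th entry set to zero, and let $\gamma=(J_{ij})_{j\ne i}$. Let $\QQ^0$ be built from $H(\hat\sigma)$, and let $\hat v$ be the mean of $\hat\sigma$ under $\QQ^0$ given $\F_l$. Under $\QQ^0$ the variables attached to site $i$ keep their original laws and are independent of the rest.

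For $w\in\mathbb R$ and $|u|\le1$, let $\Psi(w,u)$ be the change in $X_l$ caused by adding to $H(\hat\sigma)$ the term
\[
s\big(w+h_K(i)-h_l(i)\big)+(x_0^a+J_{ii}/2)s^2+(s+u)\,\gamma\cdot(\hat\sigma-\hat v).
\]
At $u=0$ and $w=w^*:=h_l(i)+\gamma\cdot\hat v$ we recover $H(\sigma)$. At this point Lemma \ref{rules}(a) gives
\begin{equation}\label{der}
\partial_w\Psi=v_l(i),\qquad \partial_u\Psi=\gamma\cdot(v_l-\hat v),\qquad
\partial_w^2\Psi=\sum_{j>l}m_j\av{v_j(i)^2-v_{j-1}(i)^2}_l .
\end{equation}
Define $\Phi(w,u)$ in the same way, but drop $J_{ii}$ and replace $\gamma\cdot(\hat\sigma-\hat v)$ by $\zeta=\sum_{j>l}\zeta_j$. Here $\zeta_j$ is an independent Gaussian of variance $(S\Delta p_j)^a$ at level $j$. Then $\Phi(w,0)=\Phi_l^a(w)$. Integration by parts in each $\zeta_j$ gives
\[
\partial_u\Phi(w,0)=\sum_{j>l}m_j(S\Delta p_j)^a\,\phi_l^a(w)=\chi_l^a\phi_l^a(w).
\]
Also $0\le\partial_u^2\Phi\le C$, by Lemma \ref{rules}(a,c). In applying (c) we absorb $e^{sw}$ in the prior, so that all bounds are uniform in $w$.

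We now compare $\Psi$ and $\Phi$ for fixed $(w,u)$. Dropping $J_{ii}$ costs at most $|J_{ii}|$. Interpolate with $\sqrt t\,\gamma\cdot(\hat\sigma-\hat v)+\sqrt{1-t}\,\zeta$. By Lemma \ref{rules}(b), the derivative of the $\gamma$-average is $\frac12\E_\gamma\sum_{j>l}m_j\Delta c_j$, where for $j\ge l$
\[
c_j=\Big\langle(s+u)(s^{[j]}+u)\,\Big(S\big[R(\hat\sigma-\hat v,\hat\sigma^{[j]}-\hat v)-p_j+p_l\big]\Big)^a\Big\rangle_l .
\]
The Gaussian Poincar\'e inequality bounds $\Var_\gamma\Psi$ by $\E_\gamma c_l$ at $t=1$.

By Lemma \ref{rules}(c), the overlaps concentrate around the same $p_j$ under $\QQ^0$. Overlaps with $\hat v$ are conditional means of overlaps at level $l$. Hence the square bracket has $L^1$ norm at most $C(\varepsilon_j+\varepsilon_l+1/N)^c$ under $\QQ^0$. A second use of (c), for conditional densities, gives a bound of the same form for $\E_{\QQ^0}|c_j|$. With \eqref{abel} we conclude that
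\[
\E_{\QQ^0}|\Psi(w,u)-\Phi(w,u)|\le C\delta,\qquad \delta=K^{-c},
\]
uniformly in $w$ and $u$.

Both functions are $1$-Lipschitz in $w$. Summing over a grid of mesh $\delta^{1/4}$ shows that, for each $u$, the supremum of $|\Psi-\Phi|$ over $|w|\le\delta^{-1/4}+1$ has mean at most $C\delta^{1/4}$. Also $|w^*|\le\delta^{-1/4}$ outside an event of probability $C\delta^{1/2}$. Take finite differences of step $\delta^{1/16}$. In $w$ use the bound on third derivatives. In $u$ use the convexity of $\Psi$ and the bound on $\partial_u^2\Phi$. Outside an event of $\QQ^0$-probability $C\delta^c$, the three quantities in \eqref{der} are then within $C\delta^c$ of
\[
\phi_l^a(w^*),\qquad\chi_l^a\phi_l^a(w^*),\qquad(\phi_l^a)'(w^*),
\]
respectively. Lemma \ref{rules}(c) transfers this to $\QQ$ and bounds the moments of all these variables. So the three differences are negligible, and
\[
w_l(i)=w^*+\partial_u\Psi-\chi_l^a\partial_w\Psi+J_{ii}v_l(i)\approx w^* .
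\]
Averaging over $i$ proves the first claim. It also gives $R(\phi_l'(w_l),\mathbf 1)\approx\sum_{j>l}m_j\av{\Delta r_j}_l$. By \eqref{abel} and goodness, the last sum is $\approx\kappa_l$.
\end{proof}

We also need the overlaps between magnetizations and fields.

\begin{lemma}\label{score}
For good levels $j\le l<K$,
\[
R(v_j,w_l)\approx\sum_{i\le j}m_i\Delta(pq)_i+\kappa_jq_j+p_j\sum_{j<i\le l}m_i\Delta q_i .
\]
\end{lemma}

\begin{proof}
Take two replicas branching at level $j$, and mark the second by primes. Let $U=R^a(\sigma,J\sigma'+h_l')$. Under the product law, and at fixed spins, $U$ is a centered Gaussian of variance at most $C/N$. The law of the two replicas has log-density
\[
L=\sum_im_i\Delta X_i+\sum_{i>j}m_i\Delta X_i' .
\]
Let $\partial$ be the derivative with respect to the Gaussian variables in the direction $\Cov(U,\cdot)$. For any constant $b$, integration by parts gives
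\[
\av{(U-b)^2}=\av{(U-b)(\partial L-b)}+O(1/N).
\]
Thus $\partial L\approx b$ implies $U\approx b$.

Let $\tilde\sigma$ be a fresh replica branching from the first one at level $i\ge1$. By Lemma \ref{rules}(a), $\partial X_i$ is the mean over $\tilde\sigma$ of
\[
R^a(\sigma,\tilde\sigma)\big(SR(\sigma',\tilde\sigma)+\varrho_{i\wedge j}\big)^a .
\]
For $\partial X_i'$, let $\tilde\sigma$ branch from the second replica and replace $\varrho_{i\wedge j}$ by $\varrho_{i\wedge l}$. Up to $L^1$ errors $C(\varepsilon_i+\varepsilon_j)$, we get $\partial X_i=p_i^aq^a_{i\wedge j}$ for all $i$, and $\partial X_i'=p_j^a(Sp_i+\varrho_{i\wedge l})^a$ for $i\ge j$. By \eqref{abel}, $U$ is therefore $\approx$ the $a$-th entry of
\[
\sum_{i\le j}m_i\Delta(pq)_i+\kappa_jq_j+p_j\Big(\chi_j+\sum_{j<i\le l}m_i\Delta\varrho_i\Big).
\]
Conditioning on the first $l$ levels of the second replica turns $U$ into a copy of $R^a(v_j,Jv_l+h_l)$. It remains to subtract $\chi_lR(v_j,v_l)\approx\chi_lp_j$.
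\end{proof}

\section{Random matrices and the thermodynamic limit}

We now prove that $F_N/N\le\cP_N+C/k$. We first bound the Jacobian of the TAP equations, and then use it to count their approximate solutions.

\subsection{The analog spin-glass as a fluctuation determinant}

For a diagonal matrix $D$ with entries $D_i\in[0,1]$, write $\bar D=R(D\mathbf 1,\mathbf 1)$ and $M(D)=I+(S\bar D-J)D$.

\begin{proposition}\label{det}
Let $N$ be large and $N^{-1/20}\le\theta\le1$. With $\PP$-probability at least $1-e^{-N^{3/2}}$, simultaneously for all such $D$,
\begin{equation}\label{detb}
\frac1{2N}\log\det\big(M(D)^TM(D)+\theta^4\big)\le\frac12\bar D\cdot S\bar D+C\theta .
\end{equation}
\end{proposition}

The proof interpolates along the matrices
\[
A_t=D^{-1}+\theta+tS\bar D-\sqrt t\,J,\qquad 0\le t\le1 .
\]
Up to normalization, $(\det A_1)^{-1/2}$ is the partition function of an analog spin glass. In the bipartite case, with $D$ constant on each layer, it is the model of \cite{AABF}. The right side of \eqref{detb} is then its replica symmetric expression, and the positivity of $A_1$ expresses the Marchenko--Pastur edge. In general this positivity is one half of Lehner's formula \cite{Lehner}; we prove it directly.

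\begin{proof}
First fix $D$ with positive entries. In the first three steps all estimates hold with probability $1-o(1)$, uniformly in the choice of $D$. We may assume $\|J\|\le C$.

\emph{Step 1: positivity.} For a unit vector $y$, let $y_a$ be its restriction to layer $a$. Compare $y\cdot Jy$ with $2y\cdot\zeta(y)$, where
\[
\zeta_i(y)=\sum_b(S_{a(i)b}/N)^{1/2}|y_b|\,g_{ib}
\]
and the $g_{ib}$ are independent standard Gaussians. The variance of an increment of the second process exceeds that of the first by
\[
\frac2N\sum_{a,b}S_{ab}\Big[\big(|y_a||y_b|-|y_a'||y_b'|\big)^2+2\big(|y_a||y_a'|-y_a\cdot y_a'\big)\big(|y_b||y_b'|-y_b\cdot y_b'\big)\Big]\ge0 .
\]
Moreover $2\sqrt t\,y\cdot\zeta-y\cdot D^{-1}y\le t\sum_iD_i\zeta_i^2$. The last sum equals $y\cdot(S\bar D)y$, up to an error whose supremum over $y$ has mean $O(N^{-1/2})$. The Sudakov--Fernique inequality, for processes with equal means, gives $\E\lambda_{\min}(A_t)\ge\theta-CN^{-1/2}$. By Gaussian concentration on a grid of mesh $1/N$ in $\sqrt t$, we obtain $A_t\succeq\theta/2$ for all $t$.

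\emph{Step 2: the self-overlaps stay below $D$.} Let $G=A_t^{-1}$ and $\bar G^a=N^{-1}\sum_{a(i)=a}G_{ii}$. Let $G^{(i)}$ be the inverse of the minor without site $i$, and $\gamma=(J_{ij})_{j\neq i}$. The matrices $G$ and $G^{(i)}$ have norm at most $2/\theta$ and differ by a matrix of rank one. The Hanson--Wright inequality therefore gives
\[
\gamma\cdot G^{(i)}\gamma=(S\bar G)^{a(i)}+O(N^{-1/4})
\]
for all $i$, first on the grid and then for all $t$. Also $|J_{ii}|\le N^{-1/4}$ for all $i$. Schur's formula becomes
\begin{equation}\label{schur}
\frac1{G_{ii}}=\frac1{D_i}+\theta+t\big(S(\bar D-\bar G)\big)^{a(i)}+O(\sqrt t\,N^{-1/4}).
\end{equation}
At $t=0$ we have $G_{ii}<D_i$ for all $i$. As long as $G_{jj}\le D_j$ for all $j$, equation \eqref{schur} gives $1/G_{ii}\ge1/D_i+\theta/2$. By continuity, $G_{ii}<D_i$ for all $i$ and $t$.

\emph{Step 3: the sum rule.} From $A_tG=I$ and \eqref{schur} we get $(JG)_{ii}=\sqrt t\,G_{ii}(S\bar G)^{a(i)}+O(N^{-1/4})$. Hence
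\[
\frac1N\frac d{dt}\log\det A_t=\frac12\bar D\cdot S\bar D-\frac12(\bar D-\bar G)\cdot S(\bar D-\bar G)+O(t^{-1/2}N^{-1/4}).
\]
The remainder has a sign, because $S$ and $\bar D-\bar G$ have non-negative entries. Integrating,
\[
N^{-1}\log\det(A_1D)\le\tfrac12\bar D\cdot S\bar D+C\theta .
\]
At $t=1$ we have $M(D)=(I-\theta G)A_1D$, with $\|I-\theta G\|\le1$. The inverse $(A_1D)^{-1}=I-(\theta+S\bar D-J)G$ has norm at most $C/\theta$. Therefore
\[
M(D)^TM(D)+\theta^4\preceq(1+C\theta^2)(A_1D)^T(A_1D),
\]
which proves \eqref{detb} for the fixed $D$.

\emph{Step 4: uniformity.} The map $M\mapsto\frac12\log\det(M^TM+\theta^4)$ is $\sqrt N\theta^{-2}$-Lipschitz in the Hilbert--Schmidt norm. Step 3 bounds the median of the left side of \eqref{detb}. By Gaussian concentration, this median is exceeded by $\theta$ with probability at most $e^{-c\theta^6N^2}\le e^{-cN^{1.7}}$. Take a union bound over the $N^{3N}$ matrices $D$ whose entries are positive multiples of $N^{-3}$. The estimate extends to all $D$ on the event $\|J\|\le N$, whose complement has probability at most $e^{-cN^3}$.
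\end{proof}

\subsection{The entropy route}

\begin{proposition}\label{upper}
There is an integer $B$ such that, if $K=k^B$, $N\ge K^8$ and $x$ is good, then
\[
F_N/N\le\cP_N+C/k .
\]
\end{proposition}

\begin{proof}
We may assume that $k$ is large and $B\ge17$. Put $\theta=k^{-3}$. The constants in the definition of $\approx$ do not depend on $B$. We take $B$ so large that the negligible errors below, even summed over $k^2$ terms, are $O(\theta)$.

\emph{Step 1: coarse levels.} Choose good levels $l_1<\dots<l_k=K$ with $(r-\frac12)K/k<l_r\le rK/k$. Set $l_0=0$ and $\mu_r=l_r/K$. In this proof a subscript $r$ on $v,w,h,p,q,\varrho,\kappa,\chi,\phi$ stands for $l_r$, and $\Delta$ refers to consecutive values of $r$. Vectors with index $0$ are zero. Note that
\[
\frac1{2k}\le\Delta\mu_r\le\frac2k,\qquad \Delta q_r^a\ge\Delta\varrho_r^a\ge\frac1{2k^2}.
\]
Define $\hat\Phi_r$ and $\hat\cP$ by \eqref{parisi} and \eqref{P}, using these $k$ levels and the exponents $\mu_r$. This amounts to raising each $m_l$ by at most $2/k$. For a $1$-Lipschitz function $\Phi$, the Gaussian logarithmic Sobolev inequality shows that $m^{-1}\log\E e^{m\Phi(w+\sqrt qg)}$ has derivative in $m$ between $0$ and $q/2$. Each step of \eqref{parisi} is $1$-Lipschitz in the supremum norm. Hence
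\begin{equation}\label{coarse}
|\hat\cP-\cP_N|\le C/k .
\end{equation}

Let $I_n=\sum_{l\le l_n}m_l\av{X_l-X_{l-1}}$ be the relative entropy of $\QQ$ with respect to $\PP$ on $\F_{l_n}$. Each summand is non-negative, and $\av H-F_N=\sum_l\av{X_l-X_{l-1}}$. With the convention $1/\mu_{k+1}=0$, it follows that
\begin{equation}\label{var}
F_N\le\av H-\sum_{r=1}^k\frac{\Delta I_r}{\mu_r}=\av H-\sum_{n=1}^k\Big(\frac1{\mu_n}-\frac1{\mu_{n+1}}\Big)I_n .
\end{equation}
We need a lower bound on each $I_n$.

\emph{Step 2: the volume of approximate solutions.} For $1\le r<k$, Proposition \ref{tap} bounds the $L^2$ norm of $|(J-\chi_r)(v_r-\phi_r(w_r))|/\sqrt N$ by $Ck^CK^{-c_1}$, for some $c_1>0$. Put $\eta=K^{-c_1/2}$. Take fresh standard Gaussian vectors $g_r$, include them in the average $\av\cdot$, and set
\begin{gather*}
M_r=I+(\chi_r-J)\operatorname{diag}\phi_r'(w_r),\qquad y_r=w_r+\eta\,(M_r^TM_r+\theta^4)^{-1/2}g_r,\\
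u_r=\phi_r(y_r),\qquad e_r=y_r-h_r-(J-\chi_r)u_r .
\end{gather*}
Also set $u_k=\sigma$. Then $|y_r-w_r|/\sqrt N\approx0$ and $|u_r-v_r|/\sqrt N\approx0$. Taylor's formula gives
\[
e_r=M_r(y_r-w_r)+(J-\chi_r)\big(v_r-\phi_r(w_r)+o_r\big),\qquad |o_r(i)|\le C(y_r(i)-w_r(i))^2 .
\]
The first term has mean square at most $N\eta^2$. Each coordinate of $y_r-w_r$ is conditionally Gaussian, with variance at most $\eta^2\theta^{-4}$. Hence $\av{|e_r|^2}\le N\eta^2(1+C\theta)$.

Let $\varphi$ be the density of $\mathcal N(0,\eta^2I_N)$. Let $\mathsf h_r$ be the differential entropy of $y_r$ given $\F_{l_r}$, namely
\[
\mathsf h_r=\tfrac N2\log(2\pi e\eta^2)-\tfrac12\av{\log\det(M_r^TM_r+\theta^4)} .
\]
By \eqref{rare}, the event of Proposition \ref{det} fails with $\QQ$-probability at most $e^{-N}$. Apply it with $D=\operatorname{diag}\phi_r'(w_r)$, for which $\bar D\approx\kappa_r$ by Proposition \ref{tap}. We obtain
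\begin{equation}\label{vol}
\mathsf h_r+\av{\log\varphi(e_r)}\ge-\tfrac N2\,\kappa_r\cdot S\kappa_r-CN\theta .
\end{equation}

\emph{Step 3: a trial density.} Fix $n\le k$ and let $n'=\min(n,k-1)$. Write $\hat\Phi_r(y)=\sum_i\hat\Phi_r^{a(i)}(y(i))$. Define
\begin{align*}
\log\nu_r&=-\frac12\sum_i\Big[\log(2\pi\Delta q_r^{a(i)})+\frac{\Delta y_r(i)^2}{\Delta q_r^{a(i)}}\Big]+\mu_r\big[\hat\Phi_r(y_r)-\hat\Phi_{r-1}(y_{r-1})\big]\qquad(r<k),\\
\log\nu_k&=\sigma\cdot(y_{k-1}+\Delta h_k)+N\big(x_0+\tfrac12S\Delta p_k\big)\cdot R(\sigma,\sigma)-\hat\Phi_{k-1}(y_{k-1}).
\end{align*}
By the recursion for $\hat\Phi$, each $\nu_r$ with $r<k$ is a probability density in $y_r$. Likewise $\nu_k$ is a probability density, with respect to $\PP$, in the levels after $l_{k-1}$. Set
\[
V_r=-\tfrac{\mu_r}2\Delta(u\cdot Ju)_r\quad(r<k),\qquad V_k=\tfrac12\Delta u_k\cdot J\Delta u_k,\qquad V=\sum_{r\le n}V_r .
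\]
Let $\mathcal Z(y,\sigma)$ be the $\PP$-average of $e^V\prod_{r\le n'}\varphi(e_r)$ over $J$ and the fields, with $y=(y_r)_{r\le n'}$ and $\sigma$ held fixed. It depends on $\sigma$ only when $n=k$. Then
\[
\mathcal Z^{-1}e^V\prod_{r\le n}\nu_r\prod_{r\le n'}\varphi(e_r)
\]
is a probability density with respect to the product of $\PP$ on $\F_{l_n}$ and Lebesgue measure in $y$. The true joint law has non-negative relative entropy with respect to it. This says that
\begin{equation}\label{dv}
I_n\ge\sum_{r\le n'}\big[\mathsf h_r+\av{\log\varphi(e_r)}\big]+\sum_{r\le n}\av{\log\nu_r+V_r}-\av{\log\mathcal Z}.
\end{equation}

\emph{Step 4: the first moment.} Hold $y$ and $\sigma$ fixed. With fresh standard Gaussian vectors $g_r'$, put
\[
Y_r=J\Delta u_r+\Delta h_r+\eta\,\Delta g_r',\qquad b_r=\Delta y_r+\Delta(\chi u)_r,\qquad t_r=(\Delta q_r)^{-1}\Delta y_r\qquad(r\le n').
\]
Then $\mathcal Z$ is the density of the Gaussian vector $Y$ at $b$, multiplied by $\E[e^V|Y=b]$. Let $\Sigma$ be the covariance of $Y$. Tilting by $e^{V+t\cdot Y}$ does not change $\Sigma$, and a Gaussian density is at most $\det(2\pi\Sigma)^{-1/2}$. Hence
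\begin{equation}\label{tilt}
-\log\mathcal Z\ge\tfrac12\log\det(2\pi\Sigma)+t\cdot b-\tfrac12\Var_\PP(V+t\cdot Y).
\end{equation}
We evaluate the right side at the actual $y$ and $\sigma$.

By \eqref{orth}, $R(u_r,u_j)\approx p_{r\wedge j}$, and $R(t_r,\Delta u_j)\approx0$ for $j>r$. Lemma \ref{score} and \eqref{orth} give
\begin{align*}
R(\Delta w_r,\Delta v_r)&\approx\kappa_r\Delta q_r+\sum_{l_{r-1}<l\le l_r}m_l(\Pi_l-\Pi_{l-1}),\qquad \Pi_l=(p_l-p_{l_{r-1}})(q_l-q_{l_{r-1}}),\\
R(\Delta w_r,v_{r-1})&\approx p_{r-1}\sum_{l_{r-1}<l\le l_r}m_l(q_l-q_{l-1}),
\end{align*}
where $l$ runs over the original levels. On this range $\Pi_l$ increases from $0$ to $\Delta p_r\Delta q_r$, and $\mu_r-2/k\le m_l\le\mu_r$. Put $\tilde\kappa_r=\kappa_r+\mu_r\Delta p_r$. We conclude that there are deterministic $\psi_r,\psi_r'$ with
\begin{equation}\label{psi}
R(t_r,\Delta u_r)\approx\psi_r=\tilde\kappa_r+O(|\Delta p_r|/k),\qquad R(t_r,u_{r-1})\approx\psi_r'=O(\mu_r).
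\end{equation}
Similarly $\kappa_{r-1}=\tilde\kappa_r+O(|\Delta p_r|/k)$.

Consider first the determinant in \eqref{tilt}. The second term of \eqref{cov} contributes to $\Sigma$ a matrix of rank at most $|\mathcal A|k^2$. The rest of $\Sigma$ is block diagonal, with one block for each site $i$, and this block is $\approx\operatorname{diag}(\Delta q_r^{a(i)})_{r\le n'}$. Both $\Sigma$ and this block diagonal matrix have spectrum in $[1/(2k^2),Ck]$. By interlacing,
\begin{equation}\label{sig}
\frac1N\log\det\Sigma\approx\sum_{r\le n'}\sum_a\lambda_a\log\Delta q_r^a .
\end{equation}

Consider next the variance. The part of $V+t\cdot Y$ that involves $J$ is $\sum_{r\le n}\mathsf a_r\cdot J\Delta u_r$, where
\[
\mathsf a_r=t_r-\tfrac{\mu_r}2(u_r+u_{r-1})\quad(r<k),\qquad \mathsf a_k=\tfrac12\Delta u_k .
\]
For $j>r$, both $R(\Delta u_r,\Delta u_j)$ and $R(\mathsf a_r,\Delta u_j)$ are negligible. By \eqref{cov}, the cross terms in $N^{-1}\Var_\PP$ are therefore negligible, and so is the contribution of the $g_r'$. Level $k$ contributes $\frac12\Delta p_k\cdot S\Delta p_k$. Including the fields, a level $r<k$ contributes
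\begin{multline*}
R(t_r,t_r)\cdot\Delta q_r+\Big[-\mu_r(\psi_r+2\psi_r')+\frac{\mu_r^2}4(\Delta p_r+4p_{r-1})\Big]\cdot S\Delta p_r\\
+\Big(\psi_r-\frac{\mu_r}2\Delta p_r\Big)\cdot S\Big(\psi_r-\frac{\mu_r}2\Delta p_r\Big).
\end{multline*}
On the other hand,
\[
t_r\cdot b_r/N\approx R(t_r,t_r)\cdot\Delta q_r+\psi_r\cdot S\kappa_r+\psi_r'\cdot S(\kappa_r-\kappa_{r-1}).
\]
So the contribution of a level $r<k$ to $N^{-1}(t\cdot b-\frac12\Var_\PP)$ is, up to a negligible error,
\begin{equation}\label{level}
\frac12R(t_r,t_r)\cdot\Delta q_r+\Big[\psi_r\cdot S\tilde\kappa_r-\frac12\psi_r\cdot S\psi_r+\psi_r'\cdot S(\tilde\kappa_r-\kappa_{r-1})\Big]-\frac{\mu_r^2}4\Delta(p\cdot Sp)_r .
\end{equation}
By \eqref{psi} and $\mu_r\ge1/(2k)$, the square bracket equals $\frac12\tilde\kappa_r\cdot S\tilde\kappa_r+O(\mu_r|\Delta p_r|/k)$.

\emph{Step 5: summation.} Insert \eqref{vol} and \eqref{tilt} in \eqref{dv}. The first term of \eqref{level}, together with \eqref{sig}, cancels the Gaussian part of $\log\nu_r$. The bracket in \eqref{level} combines with \eqref{vol} through
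\[
\frac{\tilde\kappa_r\cdot S\tilde\kappa_r-\kappa_r\cdot S\kappa_r}{2\mu_r}=\Delta(p\cdot S\kappa)_r+\frac{\mu_r}2\Delta(p\cdot Sp)_r+O(|\Delta p_r|/k).
\]
We arrive at $I_n/N\ge\sum_{r\le n}\mu_rT_r-Ck\theta$, where for $r<k$
\[
T_r=\frac1N\Big\langle\hat\Phi_r(y_r)-\hat\Phi_{r-1}(y_{r-1})-\frac12\Delta(u\cdot Ju)_r\Big\rangle+\Delta(p\cdot S\kappa)_r+\frac{\mu_r}4\Delta(p\cdot Sp)_r-\frac{C|\Delta p_r|}k .
\]
The last level contributes $N^{-1}\av{\log\nu_k+V_k}-\frac14\Delta p_k\cdot S\Delta p_k$. Substitute in it $y_{k-1}=h_{k-1}+(J-\chi_{k-1})u_{k-1}+e_{k-1}$. Up to a negligible error, this gives
\[
T_k=\frac1N\Big\langle H+\frac12u_{k-1}\cdot Ju_{k-1}-\hat\Phi_{k-1}(y_{k-1})\Big\rangle-p_{k-1}\cdot S\kappa_{k-1}+\frac14\Delta(p\cdot Sp)_k .
\]
The sum telescopes:
\[
\sum_{r\le k}T_r\ge\av H/N-\hat\cP-C/k .
\]
The weights in \eqref{var} are non-negative and add up to $1/\mu_1\le2k$. Therefore
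\[
F_N/N\le\av H/N-\sum_{r\le k}T_r+Ck^2\theta\le\hat\cP+C/k ,
\]
and \eqref{coarse} completes the proof.
\end{proof}

\subsection{Comparison between the two routes}

\begin{proof}[Proof of Theorem \ref{main}]
(ii) Since $f_N$ is bounded, we may take $N$ large. Put $k=\lfloor N^{1/(8B)}\rfloor$ and $K=k^B$. Use these values for all multiples $n$ of $d$ in $[N,2N]$, and write $\bar F_n=\E_xF_n$. Lemma \ref{conc} and Propositions \ref{ass} and \ref{upper} give
\[
\bar F_{n+d}-\bar F_n\ge d\,\frac{\bar F_n}n-\frac Ck,\qquad\text{hence}\qquad
\frac{\bar F_{n+d}}{n+d}\ge\frac{\bar F_n}n-\frac C{kn}.
\]
Sum over $n$ and use \eqref{close}. This proves \eqref{mono} for $N\le N'\le2N$. Apply it in turn at the sizes $N,2N,4N,\dots$. The errors form a geometric series, so \eqref{mono} holds for all $N'\ge N$.

(i) Under the assumptions of (ii), inequality \eqref{mono} gives $\liminf f_N\ge\limsup f_N$. Now take two systems with layer sizes $(N_a)$ and $(N_a')$, and place them on a common set of spins. The covariances of their Hamiltonians differ by at most $C\sum_a|N_a-N_a'|$, where $C$ depends only on $S$. By Gaussian interpolation, their values of $\E\log Z$ differ by at most a constant times the same sum. Approximating $(\lambda_a)$ by positive rationals proves (i).

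(iii) For compactly supported priors, use (i), Gaussian concentration and the Borel--Cantelli lemma. In general, let $\sigma^L$ be $\sigma$ clipped to $[-L,L]$, and let $Z_N^L$ be the partition function with the clipped priors. Almost surely $\|J\|\le C$ for large $N$. Then, for any $\delta>0$,
\[
|\sigma\cdot J\sigma-\sigma^L\cdot J\sigma^L|\le\sum_i\upsilon(\sigma_i),\qquad \upsilon(s)=C\big(\delta s^2+\delta^{-1}s^2\mathbf 1_{|s|>L}\big).
\]
For every $t$, we have $\int e^{t\upsilon}d\pi_a\to1$ as $L\to\infty$ and then $\delta\to0$. Fix $\epsilon>0$. By H\"older's inequality, each of $N^{-1}\log Z_N$ and $N^{-1}\log Z_N^L$ is at most $(1+\epsilon)^{-1}$ times the other evaluated at $(1+\epsilon)J$, plus a term that vanishes in this limit. Both are convex in the factor multiplying $J$ and locally bounded, uniformly in $N$ and $L$. They are therefore uniformly Lipschitz in that factor near $1$. Letting $\epsilon\to0$, their difference tends to $0$ as $L\to\infty$, uniformly for large $N$.
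\end{proof}

The comparison also shows that the bound of Proposition \ref{upper} is attained. In the setting of (ii), let $f=\lim f_N$, and let $n$ run over the multiples of $d$ in $[N,2N)$. For good $x$ we have $\cP_n\ge f-o(1)$. By Proposition \ref{ass}, the average of $\E_x\cP_n$ is $(\bar F_{2N}-\bar F_N)/N+o(1)=f+o(1)$. Since $\cP_n$ is bounded,
\begin{equation}\label{rep}
\frac dN\sum_n\E_x|\cP_n-f|\longrightarrow0 .
\end{equation}

\section{Conclusions}

Spin glasses with finitely many layers, Gaussian two-body couplings and bounded priors have a thermodynamic limit at every temperature. Convexity is replaced by two facts. Relative entropy is non-negative, and the analog spin glass has a signed interpolation remainder whatever the signature of $S$. The second fact turns the link between analog spin glasses and random matrices into a tool for models with general priors.

By \eqref{rep}, for rational proportions the limit is described by the Parisi functional at the overlaps of the perturbed system. Our argument does not characterize those overlaps by a variational principle, and it does not bound $|f_N-f|$, since \eqref{mono} is one-sided. We have also not treated interactions of more than two spins.

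\end{document}
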